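# The Price of Competition: A Sharp Logarithmic Rate for Norm-Routed Mixtures of Two-Layer Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Competition sends each input of a sparse mixture of experts to the $K$ experts, out of $N$, whose outputs have the largest norm. Its guarantees assume that the data come from a competition model. We show what happens without this assumption, for two-layer experts of fixed width in input dimension at least two.

For every nonzero Hölder target that vanishes near the boundary of the input cube, the best achievable error has order exactly $1/\log(2N/K)$. The lower bound allows any activation and any weights, and the upper bound needs four ReLU units per expert. An affine router achieves a polynomial rate on the same targets. The logarithmic rate also holds for a logical AND, which a linear router represents exactly with $3K$ constant experts.

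Error means either the gate-weighted squared error of the active experts, or the Hellinger distance in the Gaussian model of CompeteSMoE with variances bounded above and no smaller than the noise variance. The lower bound does not cover the averaged output for $K\ge2$, where experts can cancel. The logarithm is the one in the planar Kakeya problem.

## 1 Introduction

A sparse mixture of experts (SMoE) is meant to gain accuracy by adding experts while the active ones stay small. Pham et al. (2024) proposed choosing the active experts by *competition*, in which an expert's score is the norm of its own output. They state an $n^{-1/2}$ estimation rate, up to logarithms, for data generated by a competition model, and interpret it as matching the best routing in hindsight. Their algorithm, CompeteSMoE, then trains a cheap router to imitate competition.

We ask whether this guarantee extends to data generated by a router. The difficulty is that a competing expert cannot be switched off: it must be quiet wherever the target is zero. A two-layer network that is loud at one point, however, is also loud along a ray from that point. The experts must therefore cover the support of the target by thin strips that overlap heavily outside it. This is a Kakeya problem, and it gives both a construction and a matching obstruction.

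In summary, we make three contributions. First, competition among ReLU experts of width four approximates every Hölder or piecewise Hölder target with error $O(1/\log(2N/K))$. Second, on targets such as compactly supported bumps, no two-layer experts of fixed width do better. For AND with bounded experts, the constant is polynomial in the width. Third, on data from a small linearly routed model, every competition estimator with polynomially many two-layer experts of fixed width has Hellinger error $\Omega(1/\log n)$, whereas routing in hindsight gives $O(n^{-1/2})$.

## 2 Background

**Experts.** Let $X$ be uniform on $\mathcal X=[-1,1]^d$, with $d\ge2$. A *two-layer expert of width $m$* is a function

$$g(x)=\sum_{a=1}^m\phi_a(\langle w_a,x\rangle)\,\ell_a(x),$$

where each $\phi_a:\mathbb R\to\mathbb R$ is Borel and locally bounded, and each $\ell_a:\mathbb R^d\to\mathbb R^q$ is affine. Constant $\ell_a$ gives ordinary feed-forward experts. The definition also covers gated units such as SwiGLU. An output bias or skip connection costs one unit.

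**Competition.** A model $G$ consists of experts $g_1,\dots,g_N$ and variances $\sigma_1,\dots,\sigma_N$. At $x$, the $K$ experts with the largest $\|g_i(x)\|$ are *active*, with ties broken by index. Their weights $\pi_i(x)$ are proportional to $e^{\|g_i(x)\|}$ and sum to one. All other weights are zero. For $q=1$, the statistical model of Pham et al. is

$$p_G(y|x)=\sum_i\pi_i(x)f(y|g_i(x),\sigma_i),$$

where $f(\cdot|\mu,\sigma)$ is the Gaussian density with mean $\mu$ and variance $\sigma$.

**Losses.** A *target* is a Borel map $F:\mathcal X\to\mathbb R^q$ with $\|F\|\le1$. With $h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$, put

$$\Delta_h(x)=h\big(p_G(\cdot|x),f(\cdot|F(x),1)\big),\qquad \Delta_2(x)=\sum_i\pi_i(x)\|g_i(x)-F(x)\|^2 .$$

Write $\mathcal L_h(G)=\mathbb E\Delta_h(X)$ and $\mathcal L_2(G)=\mathbb E\Delta_2(X)$. The first is the loss of Pham et al., and is used only for $q=1$. The second is a loss of Jacobs et al. (1991). For $K=1$ it is the mean squared error of the layer.

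Our running example is $\mathrm{AND}(x)=\mathbf 1\{x_1\le0,\ x_2\le0\}$, with complement $\mathrm{OR}=1-\mathrm{AND}$.

| Target | Affine router, constant experts | Competition, fixed width $m\ge4$ |
|---|---|---|
| OR | exact with $3K$ experts | exact with $2K$ threshold experts |
| AND | exact with $3K$ experts | $\Theta(1/\log(2N/K))$ |
| Nonzero, $\alpha$-Hölder, zero near $\partial\mathcal X$ | $O((N/K)^{-\alpha/d})$ | $\Theta(1/\log(2N/K))$ |

*Table 1: Best error in either loss, with unit variances.*

The router entries use $K$ copies of each expert. The scores are $0,x_1,x_2$ in the first two rows. In the third they are $\langle c,x\rangle-|c|^2/2$, with $c$ ranging over a grid. Competition computes OR from copies of $\mathbf 1\{x_1>0\}$ and $\mathbf 1\{x_2>0\}$. The other two entries are Corollary 4.2.

## 3 Approximation via Competition

Let $\mathrm{osc}(x,r)$ be the diameter of $\{F(x'):x'\in\mathcal X,\ \|x'-x\|_\infty<r\}$. For $\alpha\in(0,1]$, call $F$ *$\alpha$-regular* if there is $\Lambda$ such that $\mathbb E\,\mathrm{osc}(X,r)\le\Lambda r^\alpha$ for all $r>0$. This includes Hölder targets and targets that are Hölder on each cell of a finite polyhedral partition.

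**Theorem 3.1 (Upper Bound).** *Let $F$ be $\alpha$-regular and $1\le K\le N$. There is a model $G$ with unit variances and $N$ experts, each a ReLU network of width four bounded by one, such that*

$$\mathcal L_h(G),\ \mathcal L_2(G)\le\frac{C(d,\alpha,\Lambda)}{\log(2N/K)} .$$

*The same holds for sigmoid networks of width two.*

The proof is in Appendix A. Each expert is nearly constant on a thin slab and nearly zero elsewhere, so its weights grow with $N$. The slabs are arranged so that, for most $x$, *every* slab through $x$ carries a value close to $F(x)$. It then does not matter which of them wins.

## 4 Statistical Limits of the Competition Mechanism

**Problem setting.** Write $x_{12}=(x_1,x_2)$. We say that $F$ has a *tip* at $z\in(-1,1)^2$ if two conditions hold:

- Some closed disc $D$ has $z$ on its boundary, and $F(x)=0$ for almost every $x$ with $x_{12}\notin D$.
- For every $\rho>0$, we have $\mathcal E(\rho):=\mathbb E\big[\|F(X)\|^2\,\mathbf 1\{|X_{12}-z|\le\rho\}\big]>0$.

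AND has a tip at the origin, with $D$ centered at $(-1,-1)$. Every $F$ that vanishes near $\partial\mathcal X$, and is not zero almost everywhere, also has one. To see this, project the measure $\|F\|^2dx$ to the first two coordinates and take a point of its support farthest from the origin.

**Theorem 4.1 (Lower Bound).** *Let $F$ have a tip, let $1\le K\le N$, and let $G$ be any model with $N$ two-layer experts of width $m$.*

*(a) We have $\mathcal L_2(G)\ge c(F,m)/\log(2N/K)$. If all variances lie in $[1,\bar\sigma]$, then also $\mathcal L_h(G)\ge c(F,m,\bar\sigma)/\log(2N/K)$.*

*(b) If $F=\mathrm{AND}$ and the experts are bounded on $\mathcal X$ by $B\ge1$, the constants in (a) can be taken to be $c'B^{-4}m^{-62}$. Here $c'>0$ depends at most on $\bar\sigma$.*

*(c) If all variances lie in any interval $[\underline\sigma,\bar\sigma]\subset(0,\infty)$, then $\mathcal L_h(G)\ge c(F,m,K,\underline\sigma,\bar\sigma)/\log(2N)$.*

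The proof is in Appendix B. Part (a) shows that dense competition, $K=N$, has an error floor independent of $N$. Part (b) shows that error $\epsilon$ on AND with bounded experts requires either width $\epsilon^{-\Omega(1)}$ or $\exp(\epsilon^{-\Omega(1)})$ experts. We have not optimized the exponent 62.

**Corollary 4.2 (Sharp Rate).** *Let $F$ be $\alpha$-regular with a tip, and fix $m\ge4$ and $\bar\sigma\ge1$. Consider models with $N$ two-layer experts of width $m$ and variances in $[1,\bar\sigma]$. The infimum of either loss over these models has order $1/\log(2N/K)$, uniformly in $1\le K\le N$.*

**Corollary 4.3 (Estimation).** *Let $Y|X\sim\mathcal N(\mathrm{AND}(X),1)$. Fix $m$, $K$, $\gamma>0$ and a compact range of positive variances. Let $\widehat G_n$ be any estimator whose values are competition models with at most $n^\gamma$ two-layer experts of width $m$. Then $\mathcal L_h(\widehat G_n)\ge c/\log n$ for every sample of size $n\ge2$.*

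Both corollaries follow directly from the theorems. An estimator that is told the router's three cells only has to average $Y$ on each, and its expected Hellinger error is $O(n^{-1/2})$. Thus the comparison with routing in hindsight does not extend to routed data, although the model is rich enough to drive the approximation error to zero.

**Scope.** For the averaged output $\hat y=\sum_i\pi_ig_i$, we have

$$\Delta_2=\|\hat y-F\|^2+\sum_i\pi_i\|g_i-\hat y\|^2 .$$

So $\hat y$ can beat the logarithmic rate only if the active experts disagree and their errors cancel. This can happen. With $K=2$, the six experts $1,\ 1,\ \pm2\cdot\mathbf 1\{x_1>0\},\ \pm3\cdot\mathbf 1\{x_2>0\}$ give $\hat y=\mathrm{AND}$.

The depth restriction is also needed, since the three-layer expert $\mathrm{ReLU}(1-\lambda x_1^+-\lambda x_2^+)$ tends to AND as $\lambda\to\infty$. Finally, the bounds concern competition itself. They do not apply to a separately trained router, such as the one CompeteSMoE deploys.

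## 5 Related Work

### 5.1 Sparse Mixture of Experts

The rates of Pham et al. (2024) and of the follow-up by Nguyen et al. (2025) assume that the competition model contains the truth. Recent approximation bounds and oracle inequalities concern models with a separate router (Zoubeirou a Mayaki, 2026; He et al., 2026; Ghosh et al., 2026). Kariyama and Koyama (2026) study hindsight routing empirically. Lv et al. (2025) route by the norms of internal activations, a rule that our theorems do not cover. We know of no earlier approximation rate, upper or lower, for output-norm routing of neural experts.

### 5.2 Localization and Kakeya Sets

A finite sum of ridge functions cannot be localized (Wang and Qu, 2019; van Nuland, 2023). We use the same alternating-sum identity as van Nuland. Those results concern one network on an unbounded domain. We need a quantitative statement for the maximum of arbitrarily many networks on a cube. To keep it polynomial in the width, we multiply factors of modulus at most about one, a device familiar from Turán-type inequalities. The contrast between OR and AND has a Boolean analogue in approximation by DNFs (O'Donnell and Wimmer, 2007).

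Davies (1952) showed that any measurable planar set can be covered by lines with no gain in measure. Falconer (1986) treated higher dimensions, and Chang et al. (2023, 2026) treated curves. These results are qualitative. Appendix A gives a finite version for regular targets, with the optimal rate.

Two of our lemmas are classical, and we prove them for completeness. Lemma A.1 is the tree of Perron (1928), in essentially the form of Keich (1999). Lemma B.1 is a case of the bound of Katz (1999) for arbitrary sets of directions, which extends Córdoba (1977).

## 6 Conclusion

For two-layer experts of fixed width and regular targets with a tip, competition converges at the exact rate $1/\log(2N/K)$ in both of our losses. An affine router converges polynomially. A guarantee relative to the best router must therefore use something more, such as deeper experts, cancellation, or a score decoupled from the output. The sharp dependence on the width remains open.

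## Appendix A. Proof of Theorem 3.1

Rescale the cube to $[0,1]^d$. Write $x=(t,y)$ with $t\in[0,1]^p$ and $p=d-1$. A *slab of width $w$* is a set $\{a(t)\le y\le a(t)+w\}$ with $a$ affine. For a finite family $\mathcal S$ of slabs, $w(\mathcal S)$ is the total width, and $\mathcal S(t)\subset\mathbb R$ is the union of the sections at $t$. Constants may depend on $d,\alpha,\Lambda$.

**Lemma A.1.** *For an integer $k\ge1$, put $c_j(\tau)=2^{-j}\big(1-\tau(1-j/k)\big)$ and*

$$P(\tau)=\Big\{\sum_{j=1}^k\omega_jc_j(\tau):\omega\in\{0,1\}^k\Big\}+[0,2^{-k}].$$

*Then:*

1. *$P(\tau)\supset[0,\frac12]$ for $0\le\tau\le\frac12$.*
2. *$|P(\tau)|\le3\tau/k$ for $\tau\ge1$.*
3. *$P(\tau)\subset[-|\tau|,1+|\tau|]$ for all $\tau$.*

The lemma is proved in Appendix A.2.

### A.1 Main Proof

**Step 1: Cutting a family.** Let $\tau$ be an affine function of $t$, and let $k,L\ge1$ be integers. Split each slab of $\mathcal S$ into $L$ parallel slabs of equal width. Replace each piece $\{a(t)\le y\le a(t)+w\}$ by the $2^k$ slabs that form $\{y\in a(t)+2wP(\tau(t))\}$.

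The new family $\mathcal S'$ has $L2^k$ times as many slabs and twice the total width. The three parts of Lemma A.1 give

$$\mathcal S'(t)\supset\mathcal S(t)\qquad\text{if }0\le\tau(t)\le\tfrac12,\tag{1}$$

$$|\mathcal S'(t)|\le6\tau(t)\,w(\mathcal S)/k\qquad\text{if }\tau(t)\ge1,\tag{2}$$

$$|\mathcal S'(t)\setminus\mathcal S(t)|\le(1+4|\tau(t)|)\,w(\mathcal S)/L\qquad\text{for all }t.\tag{3}$$

**Step 2: A tree of families.** Fix an integer $b$ with $b^\alpha\ge4^d$. For an integer $k\ge2$, set

$$J=\lceil\log_2k\rceil,\qquad k_j=\lceil k2^{-j}\rceil,\qquad L=6pk(4b)^{dJ}.$$

Consider the closed $b$-adic cubes $Q\subset[0,1]^p$ of generations $0,\dots,J$. Those of generation $J$ are *leaves*. Let $\hat Q$ be the parent of $Q$, and let $3Q$ be its concentric triple.

Assign to the root the single slab $\{0\le y\le1\}$. For $Q=\prod_i[l_i,r_i]$ of generation $j\ge1$, obtain $\mathcal S_Q$ from $\mathcal S_{\hat Q}$ by $2p$ successive cuts. These use the parameters $k_j,L$ and the functions $\tau=b^j(t_i-l_i)/2$ and $\tau=b^j(r_i-t_i)/2$, for $i\le p$. Thus $w(\mathcal S_Q)=4^{pj}$.

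For $t\in[0,1]^p$, we have three facts.

- If $t\in Q$, then $\mathcal S_Q(t)\supset[0,1]$, by (1) and induction.
- Since $|\tau(t)|\le b^J/2$, (3) shows that the $2p$ cuts together add measure at most $6pb^J4^{pJ}/L\le b^{-pJ}/k$. This bounds $|\mathcal S_Q(t)\setminus\mathcal S_{\hat Q}(t)|$.
- If $t\in3\hat Q\setminus3Q$, one cut has $1\le\tau(t)\le3b/2$. By (2) and the previous fact, $|\mathcal S_Q(t)|\le10b\,4^{pj}/k_j$.

Let $E_0(t)$ be the union of $\mathcal S_Q(t)\setminus\mathcal S_{\hat Q}(t)$ over all non-root cubes, of which there are at most $2b^{pJ}$. For $j\ge1$, let $E_j(t)$ be the union of $\mathcal S_Q(t)$ over the cubes of generation $j$ with $t\in3\hat Q\setminus3Q$, of which there are at most $(4b)^p$. Then

$$|E_0(t)|\le2/k,\qquad|E_j(t)|\le C\,4^{pj}2^j/k.\tag{4}$$

Suppose that $y\in\mathcal S_Q(t)\setminus E_0(t)$ for a leaf $Q$. Then $y$ lies in the section of every ancestor of $Q$, and in particular $y\in[0,1]$. Moreover, one of two cases holds. Either $t\in3Q$, or there is a first generation $j\ge1$ whose ancestor $Q_j$ has $t\notin3Q_j$. In the second case, $y\in E_j(t)$ and $t\in3Q_{j-1}$.

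**Step 3: Labels.** Divide $[0,1]^d$ into $b^J$ horizontal layers of equal height. Place a copy of all the leaf families in each layer by rescaling $y$. Call the resulting slabs $S_i$. They cover the cube.

Label $S_i$ by the point $z_i$ whose $t$-coordinate is the center of its leaf and whose $y$-coordinate is the middle of its layer. The logarithm of the number of slabs satisfies

$$\log_2\#\{S_i\}\le dJ\log_2b+2p\sum_{j=1}^J(\log_2L+k_j)\le C_1k .$$

Put $e(x)=\max_{i:\,x\in S_i}\|F(z_i)-F(x)\|$. The rescaled copies of $E_0$ have total measure at most $2/k$. Off these copies and the layer boundaries, Step 2 shows that every slab through $x$ comes from the layer of $x$. It also gives

$$e(x)\le\mathrm{osc}(x,3b^{-J})+\sum_{j=1}^J\mathbf 1_{\tilde E_j}(x)\,\mathrm{osc}(x,3b^{1-j}),$$

where $\tilde E_j$ is the copy of $E_j$ in that layer.

On a vertical segment within one layer, the supremum of $\mathrm{osc}(\cdot,3b^{1-j})$ is at most the infimum of $\mathrm{osc}(\cdot,4b^{1-j})$. Integrate first along such segments. Then (4), regularity and $e\le2$ give

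$$\mathbb E\,e(X)\le\frac4k+Cb^{-\alpha J}+\frac Ck\sum_{j\ge1}4^{pj}2^jb^{-\alpha j}\le\frac{C}{k}.$$

**Step 4: Experts.** Let $\chi$ be the logistic sigmoid or the function $s\mapsto\mathrm{ReLU}(s+1)-\mathrm{ReLU}(s)$. For $S_i=\{a_i\le y\le a_i+w_i\}$, define

$$g_i(x)=F(z_i)\Big[\chi\big(\lambda(y-a_i(t))\big)-\chi\big(\lambda(y-a_i(t)-w_i)\big)\Big].$$

Then $\|g_i\|\le1$. As $\lambda\to\infty$, we have $g_i\to F(z_i)\mathbf 1_{S_i}$ almost everywhere. Use at least $K$ copies of each expert, so that all active experts have maximal norm.

If some slab through $x$ has $F(z_i)\ne0$, then for large $\lambda$ only slabs through $x$ are active. Otherwise all experts tend to $0$ at $x$, and $e(x)=\|F(x)\|$. In both cases, for almost every $x$,

$$\limsup_{\lambda\to\infty}\ \max_{i\text{ active}}\|g_i(x)-F(x)\|\le e(x).$$

Both $\Delta_2(x)$ and $\Delta_h(x)$ are at most twice the maximum on the left. For $\Delta_h$, this follows from the convexity of $h^2$ and from $h^2(f(\cdot|\mu,1),f(\cdot|\mu',1))\le(\mu-\mu')^2/8$. By the reverse Fatou lemma, both losses are at most $C/k$ for large $\lambda$.

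Take $k=\lfloor\log_2(N/K)/C_1\rfloor$. If this is less than $2$, use zero experts, for which both losses are at most one. ∎

### A.2 Proof of Lemma A.1

*Part 1.* For $0\le\tau\le1$, the numbers $2^jc_j$ are nondecreasing in $j$ and lie in $[1-\tau,1]$. Hence $0\le c_j\le2^{-k}+\sum_{i>j}c_i$. Downward induction on $j$ gives $P(\tau)=[0,2^{-k}+\sum_jc_j]\supset[0,1-\tau]$.

*Part 2.* Let $j=\lfloor k(1-1/\tau)\rfloor$. For $i>j$ we have $0<c_i\le2^{-i}\tau(i-j)/k$. Each choice of the first $j$ digits therefore contributes a subset of an interval of length $2^{-k}+2^{1-j}\tau/k$. So $|P(\tau)|\le2^{-k/\tau}+2\tau/k\le3\tau/k$.

*Part 3.* This follows from $P(0)=[0,1]$ and $\sum_j|c_j(\tau)-c_j(0)|\le|\tau|$. ∎

## Appendix B. Proof of Theorem 4.1

Let $M=2m$, and let $r_0\le1$ be the distance from the tip $z$ to the boundary of $[-1,1]^2$. By enlarging $D$ while keeping its tangent at $z$, we may assume that its radius is $R\ge1$. Define

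$$\rho=\frac{r_0^2}{64RM^8},\qquad A=\{x\in\mathcal X:|x_{12}-z|\le\rho\},\qquad Z=\{x\in\mathcal X:x_{12}\notin D\}.$$

Let $B\in[1,\infty]$ bound the experts on $\mathcal X$, and put $\kappa=\min(B,2^M)$. Write $u_i=\min(\|g_i\|,1)$ and $\bar u_k=K^{-1}\sum_{i\text{ active}}u_i^k$. In this appendix, $C$ denotes absolute constants.

We use three lemmas, which are proved after the main argument.

**Lemma B.1.** *Let $\Sigma$ be a finite nonempty set of unit vectors in $\mathbb R^2$, and let $\varphi\ge0$ be a Borel function supported in $[-1,1]^2$. Then*

$$\int_{[-1,1]^2}\max_{e\in\Sigma}\int_{\mathbb R}\varphi(x+te)\,dt\,dx\le C\sqrt{\log(2|\Sigma|)}\,\|\varphi\|_2 .$$

**Lemma B.2.** *Take any $N_0$ of the experts, with repetitions allowed, and let $U$ be the maximum of their $u_i$. Put $\Gamma=C\kappa^2M^7/\rho$. For every $\eta\ge0$,*

$$\mathbb E[U^2\mathbf 1_A]\le\Gamma\Big(\eta+\sqrt{\log(2N_0)\;\mathbb E\big[(U^2-\eta)_+^2\mathbf 1_Z\big]}\Big).$$

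**Lemma B.3.** *Let $\Delta=\Delta_2$, or let $\Delta=\Delta_h$ with all variances at most $\bar\sigma$. There is $C_0\ge1$, depending at most on $\bar\sigma$, such that at every $x$,*

$$\|F\|^2\le C_0(\bar u_2+\Delta).\tag{5}$$

*If $F(x)=0$, and in the case $\Delta=\Delta_h$ all variances are at least one, then also*

$$\bar u_2\le C_0\Delta.\tag{6}$$

### B.1 Main Proof

Write $\epsilon=\mathbb E\Delta(X)$. Integrating (5) over $A$ gives

$$\mathcal E(\rho)\le C_0\epsilon+C_0\,\mathbb E[\bar u_2\mathbf 1_A].\tag{7}$$

**Parts (a) and (b).** We reduce to $K=1$ by a standard subsampling argument. Draw $N_0=\lceil N/K\rceil$ indices independently and uniformly from $[N]$, and let $U_I$ be the maximum of the drawn $u_i$. At each $x$, for $k\ge1$,

$$\tfrac12\bar u_k\le\mathbb E_IU_I^k\le2\bar u_k.\tag{8}$$

For the left inequality, some draw is active with probability at least $1-1/e$, and the first such draw is uniform among the active experts. For the right, let $v$ be the $K$-th largest of the $u_i^k$. Then $U_I^k\le v+\sum_{\text{draws}}(u_i^k-v)_+$. This has expectation $v+(N_0K/N)(\bar u_k-v)\le2\bar u_k$.

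Apply Lemma B.2 with $\eta=0$ to each subsample. Using (8) and Jensen's inequality, and then $\bar u_4\le\bar u_2$ and (6), we get

$$\mathbb E[\bar u_2\mathbf 1_A]\le2\Gamma\sqrt{2\log(2N_0)\,\mathbb E[\bar u_4\mathbf 1_Z]}\le2\Gamma\sqrt{2C_0\,\epsilon\log(2N_0)} .$$

One of the two terms on the right of (7) is at least $\mathcal E(\rho)/2$. We have $\mathcal E(\rho)\le1$, we may assume $\Gamma\ge1$, and $\log(2N_0)\le2\log(2N/K)$. In either case, therefore,

$$\epsilon\ge\frac{\mathcal E(\rho)^2}{C\,C_0^3\,\Gamma^2\log(2N/K)} .$$

Since $\kappa\le2^M$, this proves (a).

For AND, $r_0=1$, $R=\sqrt2$ and $\mathcal E(\rho)=\pi\rho^2/16$. Hence $\mathcal E(\rho)\asymp M^{-16}$ and $\Gamma\le CB^2M^{15}$, which proves (b).

**Part (c).** Let $U=\max_{i\le N}u_i$ and $\eta=\mathcal E(\rho)/(2C_0\Gamma)$. We claim that there is $c_1=c_1(K,\eta,\underline\sigma,\bar\sigma)>0$ such that $\Delta_h(x)\ge c_1$ whenever $F(x)=0$ and $U(x)^2>\eta$.

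The top expert has weight at least $1/K$. If the claim failed, some sequence of $K$-component Gaussian mixtures would converge to $\mathcal N(0,1)$ in Hellinger distance, each having a component with weight at least $1/K$ and $|\mu|\ge\sqrt\eta$.

Pass to a subsequence on which the weights and variances converge and the means converge in $[-\infty,\infty]$. By tightness, components with infinite limiting mean have limiting weight zero. So $\mathcal N(0,1)$ is a finite Gaussian mixture that puts positive weight on a nonzero mean. This contradicts the theorem of Teicher (1963) that a finite mixture of univariate Gaussians determines its mixing measure.

The claim gives $\mathbb E[(U^2-\eta)_+^2\mathbf 1_Z]\le\epsilon/c_1$. Since $\bar u_2\le U^2$, (7) and Lemma B.2 yield

$$\mathcal E(\rho)/2\le C_0\epsilon+C_0\Gamma\sqrt{\epsilon\log(2N)/c_1},$$

which proves (c). ∎

### B.2 Proof of Lemma B.1

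By splitting $\Sigma$ in two and exchanging the coordinates, we may assume that the directions have distinct slopes $s_i\in[-1,1]$. At the cost of a factor $\sqrt2$, parametrize the line through $(x_1,y)$ as $(x_1+t,\ y+s_it)$ with $|t|\le2$.

Fix $x_1$. Partition $[-1,1]$ into sets $E_i$ on which the slope $s_i$ is maximizing, and discard the null ones. By Cauchy–Schwarz, it suffices to show that $\psi(t,w)=\sum_i\mathbf 1_{E_i}(w-s_it)$ satisfies $\|\psi\|^2_{L^2([-2,2]\times\mathbb R)}\le C\log(2|\Sigma|)$.

The diagonal terms of $\|\psi\|^2$ sum to $8$. For $i\ne j$, substitute $(y,y')=(w-s_it,\ w-s_jt)$. The $(i,j)$ term becomes

$$\int_{E_i}\int_{E_j}\frac{\mathbf 1\{|y-y'|\le2|s_i-s_j|\}}{|s_i-s_j|}\,dy'\,dy .$$

Put $p_i=|E_i|/2$ and $\lambda_i(r)=\sum_{j:\,|s_j-s_i|\le r}p_j$. Assign to the pair $(i,j)$ the number $r\in2^{\mathbb Z}$ with $r/2<|s_i-s_j|\le r$. By symmetry, and at the cost of a factor $2$, keep only the pairs with $\lambda_i(r/4)\le\lambda_j(r/4)$.

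The intervals of radius $r/4$ around $s_i$ and $s_j$ are disjoint, so a retained pair has $\lambda_i(2r)\ge2\lambda_i(r/4)$. The product of $\lambda_i(2r)/\lambda_i(r/4)$ over $r\in2^{\mathbb Z}$ telescopes to $p_i^{-3}$, and each factor is at least one. Hence at most $3\log_2(1/p_i)$ values of $r$ occur for a given $i$.

For fixed $i$, $r$ and $y$, the inner integrals sum over $j$ to at most $(2/r)\cdot4r=8$, because the $E_j$ are disjoint. The off-diagonal terms therefore total at most $96\sum_ip_i\log_2(1/p_i)\le96\log_2|\Sigma|$. ∎

### B.3 Proof of Lemma B.2

Fix $x_3,\dots,x_d$, and regard the experts, $A$ and $Z$ as living in the plane. In Steps 1 and 2 we consider a single expert $g$, and write $u=\min(\|g\|,1)$.

**Step 1: Directions that leave the support.** The $a$-th summand of $g$ is affine on every line parallel to some unit vector $e_a$.

Let $\beta=r_0/(4RM^4)$. Consider the arc of unit vectors within angle $\beta$ of the outward normal to $D$ at $z$. It has length $2\beta<\pi$. The vectors within angle $\beta/M$ of one of the $m$ lines $e_a^\perp$ occupy at most $\beta$ of it. So the arc contains a vector $\nu$ with $|\langle\nu,e_a\rangle|\ge\beta/(2M)$ for every $a$.

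Take the vectors $4M\rho\,e_a/\langle\nu,e_a\rangle$ and list each one twice. Number them $v_1,\dots,v_M$ in their order along the line $\langle\nu,v\rangle=4M\rho$. Every $v$ in their convex hull satisfies

$$\rho\le|v|\le8M^2\rho/\beta=r_0/(2M^2).$$

For such $v$, we claim that

$$x+tv\in Z\qquad\text{for all }x\in A\text{ and }t\in[1/M,M^2].\tag{9}$$

Indeed, $|x+tv-z|\le\rho+r_0/2<r_0$, so the point lies in the square. Also $\langle\nu,x+tv-z\rangle\ge3\rho$, whereas on $D$ we have $\langle\nu,\cdot-z\rangle\le R(1-\cos\beta)\le R\beta^2/2=2\rho$.

**Step 2: A loud expert is loud along a ray.** Two differences in the direction $e_a$ annihilate the $a$-th summand, and difference operators commute. So, for any real numbers $T_1,\dots,T_M$,

$$\sum_{S\subseteq[M]}(-1)^{|S|}\,g\Big(x+\sum_{a\in S}T_av_a\Big)=0.\tag{10}$$

Take the $T_a$ independent with density $\zeta$, the standard exponential law conditioned on $[1/M,M]$. The conditioning keeps mass more than $0.47$ and discards at most $2/M$. Hence $\|\zeta\|_2^2\le3$, and $\zeta$ is within $4/M$ of the exponential density in $L^1$.

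The exponential law has characteristic function $(1-i\xi)^{-1}$, and $|1-(1-i\xi)^{-1}|\le1$ for real $\xi$. Therefore

$$|1-\hat\zeta(\xi)|\le1+4/M\qquad\text{for all }\xi\in\mathbb R.\tag{11}$$

Write $v_{ab}(\theta)=(1-\theta)v_a+\theta v_b$. For $a<c<b$, the ordering gives $v_c=v_{ab}(\theta_c)$ for some $\theta_c\in[0,1]$. Let $\mu_c$ be the law of $T_c\,(1-\theta_c,\theta_c)$ on $\mathbb R^2$. Define

$$k^\pm_{ab}=(\zeta\otimes\zeta)*(\delta_0\pm\mu_{a+1})*\cdots*(\delta_0\pm\mu_{b-1}).$$

Both functions are supported in $\{t_1,t_2\ge1/M,\ t_1+t_2\le M^2\}$. Plancherel's theorem and (11) give $\|k^-_{ab}\|_2\le3e^4$. Young's inequality gives $\|k^+_{ab}\|_2\le3\cdot2^M$.

Take expectations in (10), and group the nonempty sets $S$ by $a=\min S$ and $b=\max S$. This gives

$$g(x)=\sum_a\int g(x+tv_a)\zeta(t)\,dt-\sum_{a<b}\iint g(x+t_1v_a+t_2v_b)\,k^-_{ab}(t_1,t_2)\,dt_1dt_2.\tag{12}$$

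We bound $u(x)$ in two ways.

- If $B<\infty$, take norms in (12) and use $u\le\|g\|\le Bu$ on $\mathcal X$. By (9), all points involved lie in $\mathcal X$ when $x\in A$.
- For any $B$, (10) and the subadditivity of $\min(\cdot,1)$ give $u(x)\le\sum_{S\ne\emptyset}u(x+\sum_{a\in S}T_av_a)$. Taking expectations yields the inequality version of (12) for $u$, with $k^+_{ab}$ in place of $-k^-_{ab}$.

In either bound, apply Cauchy–Schwarz to each of the at most $M^2$ terms. In the double integrals, substitute $(t_1,t_2)=t(1-\theta,\theta)$, whose Jacobian is $t\le M^2$. The better of the two results is, for $x\in A$,

$$u(x)^2\le C\kappa^2M^6\int_0^1\max_{a\le b}\int_{1/M}^{M^2}u\big(x+tv_{ab}(\theta)\big)^2\,dt\,d\theta.\tag{13}$$

**Step 3: The maximum over experts.** For each $\theta$, let $\Sigma_\theta$ be the set of directions of all the vectors $v_{ab}(\theta)$ of all $N_0$ experts. Then $|\Sigma_\theta|\le N_0M^2$.

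Put $\varphi=(U^2-\eta)_+\mathbf 1_Z$. By (9), $u^2\le\eta+\varphi$ at every point on the right of (13). Passing to arclength costs a factor of at most $1/\rho$. Hence, for $x\in A$,

$$U(x)^2\le C\kappa^2M^6\Big(M^2\eta+\frac1\rho\int_0^1\max_{e\in\Sigma_\theta}\int_{\mathbb R}\varphi(x+te)\,dt\,d\theta\Big).$$

Integrate over $A$ and apply Lemma B.1 for each $\theta$. Use $\sqrt{\log(2N_0M^2)}\le CM\sqrt{\log(2N_0)}$ and $M\le1/\rho$. Averaging over $x_3,\dots,x_d$ with Jensen's inequality completes the proof. ∎

### B.4 Proof of Lemma B.3

The softmax denominator is at least $K$, so $\pi_i\le e^{\|g_i\|}/K$. Among the active experts, both $\pi_i$ and $u_i$ are nondecreasing in $\|g_i\|$. Chebyshev's sum inequality therefore gives $\sum_i\pi_iu_i^2\ge\bar u_2$.

*The loss $\Delta_2$.* Inequality (6) is now immediate. For (5), note that

$$\|F\|^2\le8u_i^2\,\mathbf 1\{\|g_i\|\le2\}+2\|g_i-F\|^2,$$

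since $\|g_i\|>2$ forces $\|g_i-F\|\ge1$. Averaging with the weights $\pi_i$ gives $\|F\|^2\le8e^2\bar u_2+2\Delta_2$.

*The loss $\Delta_h$.* Total variation is at most $\sqrt2\,h$. So the integrals of a function bounded by one against the two densities differ by at most $3\Delta_h$. We use two such test functions:

$$\int e^{-y^2/2}f(y|\mu,\sigma)\,dy=\frac{e^{-\mu^2/(2+2\sigma)}}{(1+\sigma)^{1/2}},\qquad\int ye^{-y^2/2}f(y|\mu,\sigma)\,dy=\frac{\mu\,e^{-\mu^2/(2+2\sigma)}}{(1+\sigma)^{3/2}} .$$

For $1\le\sigma\le\bar\sigma$, the first integral is at most $2^{-1/2}-c_{\bar\sigma}\min(\mu^2,1)$. It equals $2^{-1/2}$ for the target when $F(x)=0$. Hence $c_{\bar\sigma}\sum_i\pi_iu_i^2\le3\Delta_h$, which gives (6).

For $0<\sigma\le\bar\sigma$, the second integral has absolute value at most $C_{\bar\sigma}e^{-|\mu|}\min(|\mu|,1)$. Against $p_G$, it is therefore at most $C_{\bar\sigma}\bar u_1$ in absolute value. Against the target, its absolute value is at least $|F|/4$. Thus $|F|/4\le C_{\bar\sigma}\bar u_1+3\Delta_h$. Squaring, and using $\bar u_1^2\le\bar u_2$ and $\Delta_h\le1$, gives (5). ∎
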